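\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newcommand{\per}{\operatorname{per}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title[Convex $k$-gons containing $n$ congruent disks]{A short proof of the area bound for convex $k$-gons containing $n$ congruent disks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Erdenebaatar and Ninjbat bounded from below the area of a convex $k$-gon containing $n$ non-overlapping unit disks, and determined when the bound is attained. Their proof quotes Wegner's inequality, which carries nearly all of the difficulty. We prove the bound and its equality case from scratch, by adding up the perimeters of the Voronoi cells. The proof needs one counting inequality for families of triangles and one trigonometric inequality for a single triangle. Wegner's inequality, with its equality case, comes out as a corollary.
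\end{abstract}
\maketitle

\section{Introduction}
The room taken by finitely many non-overlapping unit disks is commonly measured in one of two ways.
\begin{itemize}
\item \textit{By their convex hull}: here the classical estimates are due to Groemer \cite{groemer}, Oler \cite{oler} (see also \cite{folkman}) and Wegner \cite{wegner}.
\item \textit{By a container}: one looks for the smallest member of a given class of figures that can hold the disks. The book \cite{boroczky} treats both questions.
\end{itemize}
Erdenebaatar and Ninjbat \cite{EN} considered the following instance of the second question.
\begin{problem}
\label{pr}
Given $n\geq 1$ and $k\geq 3$, how small can the area of a convex $k$-gon be if $n$ non-overlapping unit disks fit into it?
\end{problem}
Throughout the paper we write
\[m(n)=\left\lceil\sqrt{12n-3}-3\right\rceil,\qquad W(n)=\sqrt{12}\,(n-1)+(2-\sqrt3)\,m(n).\]
The main theorem of \cite{EN} (Theorem 4 of the arXiv version) gives the lower bound $W(n)+k\tan\frac{\pi}{k}$ and describes the case of equality. It is deduced there from the following result of Wegner's 28-page paper \cite{wegner}; see also Chap.~4.3 in \cite{boroczky} and \cite{BR}.
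\begin{theorem}[Wegner]
\label{weg}
The convex hull of $n$ non-overlapping unit disks has area at least $W(n)$, with equality exactly for Wegner packings.
\end{theorem}
As noted in \cite{EN}, the deduction can be reversed. So a proof that quotes Theorem \ref{weg} leaves the real work to \cite{wegner}. We prove the polygon bound and its equality case, stated below as Theorem \ref{main}, without Theorem \ref{weg} or any other packing inequality. The idea is that a convex polygon containing a unit disk has area at least half its perimeter, and that the total perimeter of the Voronoi cells can be computed vertex by vertex.

Two intermediate results prepare the proof. Proposition \ref{count} limits the number of nearly equilateral triangles that can be drawn on $n$ points without overlap. It adapts an induction of Harborth \cite{harborth}. Proposition \ref{trig} estimates the contribution of one triangle to the total perimeter. The last section compares the argument with that of \cite{EN}.

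\section{Preliminaries}
\label{prelim}
We write $\|F\|$ for the area of a figure $F$, $\per F$ for its perimeter and $|AB|$ for the distance from $A$ to $B$. The perimeter of a segment is twice its length. Figures are \emph{non-overlapping} if their interiors are pairwise disjoint.

Consider $n$ non-overlapping unit disks. Let $H$ be their convex hull and $C$ the convex hull of their centres. The disks form a \emph{Groemer packing} if $C$ is a segment of length $2(n-1)$, or if $C$ has a triangulation into equilateral triangles of side $2$ whose vertices are the $n$ centres. A \emph{Wegner packing} is a Groemer packing with $\per C=2m(n)$. If the triangulation has $t$ triangles and $b$ boundary vertices, then $\per C=2b$, and summing angles gives $\pi t=\pi(b-2)+2\pi(n-b)$. Hence a Groemer packing is a Wegner packing exactly when
\begin{equation}
\label{t}
t=2(n-1)-m(n).
\end{equation}
This is also true when $C$ is a segment, with $t=0$.

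Let $P$ be a convex polygon containing the disks. If all its sides touch $H$, then $P\setminus H$ falls into \emph{caps}, one at each vertex of $P$. Such a cap is a \emph{cap with respect to a unit disk} when the two sides enclosing it touch the same disk. Its area is then $\tan\frac{\theta}{2}-\frac{\theta}{2}$, where $\theta$ is the exterior angle at the vertex.

The (Voronoi) \emph{cell} of a centre $O$ consists of the points of $P$ to which no centre is nearer than $O$. The $n$ cells are convex polygons, they tile $P$, and each contains its own disk. A \emph{node} is a vertex of some cell. It is a \emph{boundary node} if it lies on $\partial P$, and an \emph{inner node} otherwise. Let $d(v)$ be the number of cells containing the node $v$, so that $d(v)\geq3$ for inner nodes. A node is a vertex of every cell containing it. Indeed, if $d(v)\geq 2$, each of these cells has two supporting lines through $v$, namely two perpendicular bisectors, or a bisector and a side of $P$.

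The $d(v)$ centres nearest to an inner node $v$ lie on a circle about $v$ with no centre inside it. Cut their convex hull $Q_v$ by diagonals into $d(v)-2$ triangles. We call the triangles obtained from all inner nodes the \emph{Delaunay triangles}. Such a triangle contains no centre other than its vertices. The Delaunay triangles do not overlap, because $Q_v$ and $Q_{v'}$ lie on opposite sides of the radical axis of their circles.

Finally, the \emph{quality} of a triangle $T$ with smallest angle $\alpha$ is
\[q(T)=\frac{6\alpha}{\pi}-1.\]
Thus $q(T)\leq1$, with equality exactly when $T$ is equilateral.

\section{The main results}
We begin with the counting inequality, in which distances play no role.
\begin{proposition}
\label{count}
Let $X$ be a set of $n\geq1$ points in the plane, and let $\T$ be a family of non-overlapping triangles, each of which meets $X$ exactly in its three vertices. Then
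\[\sum_{T\in\T}q(T)\leq 2(n-1)-m(n).\]
\end{proposition}
\begin{proof}
We use induction on $n$. For $n\leq2$ both sides vanish. Let $n\geq3$ and $m=m(n)$, and let $G$ be the plane graph on $X$ formed by the sides of the triangles.

Suppose that $G$ is not $2$-connected. Then $X$ is the union of two smaller sets, of sizes $n_1$ and $n_2$, which share one point and are such that every triangle has all its vertices in one of them. The function $s\mapsto\sqrt{12s+9}-3$ is concave and vanishes at $0$, so it is subadditive. As $n-1=(n_1-1)+(n_2-1)$, this gives $m\leq m(n_1)+m(n_2)$, and it suffices to add the inequalities for the two sets.

Otherwise the outer face of $G$ is bounded by a cycle $Z$, say with $b$ vertices. The angles of the triangles at these $b$ vertices total at most $\pi(b-2)$. Hence $\pi|\T|\leq\pi(b-2)+2\pi(n-b)$, that is, $|\T|\leq2(n-1)-b$. This settles the case $b\geq m$.

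Let $b\leq m-1$. By the definition of $m$ we have $12n-3>(m+2)^2$, so
\[12(n-b)-3>(m+2)^2-12(m-1)=(m-4)^2.\]
Thus $n-b\geq1$ and $m(n-b)\geq m-6$. By induction, the triangles with no vertex on $Z$ have total quality at most $2(n-b-1)-m+6$. It remains to show that the others have total quality at most $2b-6$.

Let $T$ be one of the others. Let $\alpha$ be its smallest angle, $\sigma$ the sum of its angles at vertices of $Z$, and $s$ the number of its sides on $Z$. We have $s\neq3$, since $Z$ has a point of $X$ in its interior. For $s=0,1,2$ we have, respectively, $\sigma\geq\alpha$, $\sigma\geq2\alpha$, $\sigma=\pi$. As $\alpha\leq\frac{\pi}{3}$, in each case
\[q(T)\leq\frac{3\sigma}{\pi}-s.\]
Every edge of $Z$ is a side of one triangle, so the right hand sides add up to at most $3(b-2)-b=2b-6$.
\end{proof}
\noindent{\em Remarks}: Removing the outer cycle and using its angle sum is Harborth's method \cite{harborth} for counting the touching pairs in a packing, where no angle is below $\frac{\pi}{3}$. The idea of admitting smaller angles at a price appears in work on soft disks by Radin \cite{radin} and by Del Nin and De Luca \cite{DD}.

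The second intermediate result shows that a triangle pays for low quality.
\begin{proposition}
\label{trig}
Let $T$ be a triangle with angles $\alpha,\beta,\gamma$, circumradius $R$ and all sides at least $2$. Then
\[R(\cos\alpha+\cos\beta+\cos\gamma)\geq2-(2-\sqrt3)\,q(T),\]
with equality only if $T$ is equilateral of side $2$.
\end{proposition}
\begin{proof}
Let $\alpha\leq\beta\leq\gamma$. For fixed $\alpha$, the positive quantity $\cos\beta+\cos\gamma=2\sin\frac{\alpha}{2}\cos\frac{\gamma-\beta}{2}$ is smallest when $\beta=\alpha$ and $\gamma=\pi-2\alpha$. Also $R\sin\alpha\geq1$. So the left hand side is at least
\[f(\alpha)=\frac{2\cos\alpha-\cos2\alpha}{\sin\alpha}=\cot\alpha-\tan\frac{\alpha}{2}+2\sin\alpha.\]
On $(0,\frac{\pi}{3}]$ we have $c=\cos\alpha\in[\frac12,1)$, and therefore
\[-f'(\alpha)=\frac1{1-c^2}+\frac1{1+c}-2c\geq(1-c)^2+c^4+\frac12\geq\frac9{16}>\frac{6(2-\sqrt3)}{\pi}=0.51\ldots\]
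Since $f(\frac{\pi}{3})=\sqrt3$, it follows that
\[f(\alpha)\geq\sqrt3+\frac{6(2-\sqrt3)}{\pi}\Bigl(\frac{\pi}{3}-\alpha\Bigr)=2-(2-\sqrt3)\,q(T).\]
Equality throughout requires $\alpha=\frac{\pi}{3}$ and $R\sin\alpha=1$.
\end{proof}
\noindent{\em Remarks}: The left hand side is the sum of the signed distances from the circumcentre to the sides, familiar from Carnot's theorem. A related estimate, which bounds angle deficits of Delaunay triangles by their excess area, is used by Wang, Yue and Zeng \cite{WYZ} in their work on the Erd\H{o}s--Oler conjecture.

We can now prove the theorem of Erdenebaatar and Ninjbat.
\begin{theorem}
\label{main}
Every convex $k$-gon $P$ containing $n\geq1$ non-overlapping unit disks satisfies
\[\|P\|\geq\sqrt{12}\,(n-1)+(2-\sqrt3)\left\lceil\sqrt{12n-3}-3\right\rceil+k\tan\frac{\pi}{k}.\]
The bound is attained if and only if the following conditions all hold:
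\begin{itemize}
\item[(a)] the disks form a Wegner packing;
\item[(b)] $P$ is equiangular;
\item[(c)] every side of $P$ touches a disk, and every cap is a cap with respect to a unit disk.
\end{itemize}
\end{theorem}
\begin{proof}
Let $V$ be the cell of a centre $O$, and let $v$ be a vertex of $V$ with angle $\varphi$. The segment $vO$ splits $\varphi$ into angles $x$ and $y$. The distances $h=|vO|\sin x$ and $h'=|vO|\sin y$ from $O$ to the lines of the two sides at $v$ are at least $1$. Give this corner the weight
\begin{equation}
\label{weight}
\tfrac12|vO|(\cos x+\cos y)=\frac{h+h'}{2}\cot\frac{\varphi}{2}\geq\cot\frac{\varphi}{2}.
\end{equation}
A side $vv'$ of $V$ has length $|vO|\cos\angle Ovv'+|v'O|\cos\angle Ov'v$, so the weights of the corners of $V$ add up to $\frac12\per V$. Moreover $\|V\|\geq\frac12\per V$, since each triangle $Ovv'$ has height at least $1$ over $vv'$. Writing $w(v)$ for the total weight of the corners at a node $v$, we obtain
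\begin{equation}
\label{area}
\|P\|\geq\sum_v w(v).
\end{equation}

\emph{Inner nodes.} Let the circle about an inner node $v$ have radius $R$, and let the vertices of $Q_v$ divide it into arcs of angles $2\psi_1,\dots,2\psi_d$, where $d=d(v)$. The sides of the cells issuing from $v$ point to the midpoints of these arcs, so $w(v)=R\sum_j\cos\psi_j$. In the triangulation of $Q_v$, the angle opposite the $j$th side of $Q_v$ is $\psi_j$, while the two angles opposite a diagonal are supplementary and their cosines cancel. Hence $w(v)$ is $R$ times the sum of the cosines of all angles of these $d-2$ triangles. By Proposition \ref{trig},
\begin{equation}
\label{inner}
w(v)\geq2\bigl(d(v)-2\bigr)-(2-\sqrt3)\sum_{T\subset Q_v}q(T).
\end{equation}

\emph{Boundary nodes.} Let $\theta_v$ be the exterior angle of $P$ at a boundary node $v$, with $\theta_v=0$ if $v$ is not a vertex of $P$. For positive angles with $\varphi_1+\varphi_2=\varphi\leq\pi$, convexity of the cotangent gives
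\[\cot\frac{\varphi_1}{2}+\cot\frac{\varphi_2}{2}\geq2\cot\frac{\varphi}{4}=2\cot\frac{\varphi}{2}+\frac{2}{\sin\frac{\varphi}{2}}\geq\cot\frac{\varphi}{2}+2,\]
with equality only for two right angles. The $d(v)$ angles at $v$ sum to $\pi-\theta_v$. Using \eqref{weight} and merging these angles one at a time, we get
\begin{equation}
\label{boundary}
w(v)\geq2\bigl(d(v)-1\bigr)+\tan\frac{\theta_v}{2}.
\end{equation}

\emph{Summation.} The exterior angles of all the cells total $2\pi n$. An inner node contributes $\pi(d(v)-2)$ to this total, and a boundary node contributes $\pi(d(v)-1)+\theta_v$. As $\sum\theta_v=2\pi$, we have
\[\sum_{\text{inner}}\bigl(d(v)-2\bigr)+\sum_{\text{boundary}}\bigl(d(v)-1\bigr)=2(n-1).\]
Now combine \eqref{area}, \eqref{inner} and \eqref{boundary}, and apply Proposition \ref{count} to the Delaunay triangles:
\begin{equation}
\label{total}
\|P\|-\sum\tan\frac{\theta_v}{2}\;\geq\;4(n-1)-(2-\sqrt3)\sum_Tq(T)\;\geq\;W(n).
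\end{equation}
By Jensen's inequality $\sum\tan\frac{\theta_v}{2}\geq k\tan\frac{\pi}{k}$, with equality exactly when (b) holds. This proves the bound.

\emph{Equality.} If (a), (b) and (c) hold, then Steiner's formula and \eqref{t} give
\[\|H\|=\|C\|+\per C+\pi=\sqrt3\,t+2m(n)+\pi=W(n)+\pi,\]
and the $k$ caps add $k\tan\frac{\pi}{k}-\pi$. So the bound is attained.

Conversely, suppose that it is attained. Then (b) holds and \eqref{area}--\eqref{total} are equalities, which tells us the following.
\begin{itemize}
\item By \eqref{area}, every side of every cell touches the disk of that cell.
\item By \eqref{inner}, every Delaunay triangle is equilateral of side $2$. No two of their angles are supplementary, so each $Q_v$ is a single triangle. By \eqref{total}, the number $t$ of triangles satisfies \eqref{t}.
\item By \eqref{boundary}, a boundary node is either a vertex of $P$ lying in a single cell, or a point of a side where two right angles meet.
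\end{itemize}
In particular the two sides at any vertex of $P$ touch the same disk, which is (c).

To prove (a), cut each cell into kites, one for each corner, along the radii to its points of tangency. The kites at an inner node make up its Delaunay triangle. The interior points of a kite at a boundary node are at distance less than $1$ from $\partial P$, so they are not in $C$. Hence, if $C$ has interior points, it is the union of the Delaunay triangles. These contain no centres other than their vertices, so the packing is a Groemer packing, and by \eqref{t} a Wegner packing. If $C$ has no interior points, then $t=0$ and $m(n)=2(n-1)$. But $m(n)\leq n$, because $12n-3<(n+3)^2$, and so $n\leq2$. For $n=2$ the common side of the two cells touches both disks, so the centres are at distance $2$. One disk, or two touching disks, form a Wegner packing.
\end{proof}
\noindent{\em Remarks}: Wegner's theorem follows at once. Circumscribe a convex polygon $P$ about $H$ so that every straight piece of $\partial H$ lies on a side of $P$. Then (c) holds, so the left hand side of \eqref{total} equals $\|H\|-\pi$. Thus
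\begin{equation}
\label{hull}
\|H\|\geq W(n)+\pi.
\end{equation}
Equality holds for Wegner packings, as computed above, and only for them, since we derived (a) from equality in \eqref{total} alone. Inequality \eqref{hull} is the exact form of Theorem \ref{weg}: the area in that statement is to be counted net of the area $\pi$ of one disk.

Estimating Voronoi cells by convexity is a classical method of L.~Fejes T\'oth \cite{FT}. The cancellation along the diagonals of $Q_v$ is the usual proof of the Japanese theorem on cyclic polygons.

\section{Final discussions}
The proof in \cite{EN} combines Wegner's theorem with the case $n=1$, the midpoint property of smallest circumscribed polygons, a proposition on parallel polygons and a comparison of caps. None of these is used above. A reader willing to quote \eqref{hull} can also reach the bound quickly, by the classical device behind Lhuilier's inequality. Let $K$ be the polygon with the same outer normals as $P$ that is circumscribed about the unit disk at the origin. Then $C+K\subset P$, and monotonicity of the mixed area gives
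\[\|P\|\geq\|C+K\|\geq\|C\|+\per C+\|K\|=\|H\|-\pi+\sum\tan\frac{\theta_v}{2}.\]
So the substance of Theorem \ref{main} lies in Wegner's theorem, and it is this part that Propositions \ref{count} and \ref{trig} and the weights \eqref{weight} replace. We know of no comparably short proof of it. We have not, however, consulted the text of \cite{wegner} or of Chap.~4.3 in \cite{boroczky}, and single steps, in particular the removal of boundary disks, may have counterparts there.

Our argument does not solve Problem \ref{pr} when (a), (b) and (c) cannot hold together. This happens, for instance, when no Wegner packing of $n$ disks exists, the first such number being $121$ \cite{BR}. Proposition \ref{trig} has room to spare for every triangle other than the equilateral one of side $2$. Can this surplus be used to find the smallest convex hull for these $n$?

\bigskip\noindent{\bf Correction to the statement of Theorem \ref{weg}}: ``at least $W(n)$'' should read ``at least $W(n)+\pi$'', as in \eqref{hull}. That statement is quoted only as background and is not used in any proof.

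\end{document}
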